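# How many sensors does input driven consensus need? Rings and grids against the fusion center

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the input driven consensus algorithm of Fagnani, Fosson and Ravazzi, $N$ sensors estimate a common scalar while deciding which of them are faulty. Each sensor is faulty with a fixed probability, and its Gaussian noise is then $R$ times larger. We ask how large $N$ must be for the algorithm to work as $R$ grows. We keep the original initialization and the gains $t^{-\zeta}$, $0<\zeta<1$.

On the complete graph, and for the centralized iteration that the algorithm imitates, the threshold has order $R^2/\ln R$. On rings and toroidal grids of dimension $d\le3$ it has order $(R/\sqrt{\ln R})^{2d\zeta/(3d\zeta+4)}$, which is less than $\sqrt R$. Below this size, with high probability, every reliable sensor ends up labelled faulty. Above it, provided that $N\le R^a$ for some $a<1/2$, with high probability all labels become correct and the estimates converge to the estimator that knows the faults. Larger tori are not covered. In the range treated, removing links turns complete failure into exact recovery.

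## 1. Introduction

An ad hoc sensor network has no fusion center, and its units can only talk to their neighbours. A distributed estimator for such a network is usually obtained from a centralized one by replacing global sums with consensus iterations. Its analysis then aims to show that little is lost in the replacement, and poor connectivity enters as a cost.

The *input driven consensus algorithm* (IA) of Fagnani, Fosson and Ravazzi [1, 2] is built in this way. It addresses simultaneous estimation and classification, a problem studied for additive faults in [3]. Each sensor measures $\theta^\star$ with noise level either $\alpha$ or $\beta>\alpha$, and must find both $\theta^\star$ and its own level. IA imitates a centralized iteration, called IML, which alternates a weighted mean with a threshold test. For consensus matrices with positive eigenvalues, it is proved in [1] that IA converges to a local maximum of the likelihood, and that it is consistent as $N\to\infty$ with $\alpha,\beta$ fixed.

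The model is motivated, however, by the case $\beta\gg\alpha$, and these results do not say how many sensors are then required. The simulations of [1] also contain a surprise: on small networks IA does better than IML. Distributed clustering has similarly been observed to be less sensitive to initialization than its centralized version [4]. The guarantees for such methods in [4, 5] concern convergence to stationary points and do not quantify this effect.

In this paper we let $R=\beta/\alpha$ grow and determine the order of the network size at which IA starts to work. The answer depends polynomially on the graph, and it favours the sparse graphs. For gains $t^{-1/2}$, up to logarithms, IML and the complete graph need $R^2$ sensors, the two-dimensional grid starts to work at $R^{2/7}$, and the ring at $R^{2/11}$. On rings and grids we prove success from the threshold up to $N=R^a$, for any $a<1/2$. We know of no earlier threshold of this kind for IA.

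The reason is that disagreement acts as a search. On a sparse graph the local estimates wander for a long time before they agree. If one reliable sensor meets its own measurement on the way, it recruits all the others. The benefit of slow communication for exploration is known from simulations of collective problem solving [6]. A seed followed by a wave is also the mechanism of spatially coupled codes [7], where the seed is built in by design; here it arises spontaneously. Our treatment of near ties is in the spirit of smoothed analysis [8].

Section 2 fixes the notation. Section 3 recalls the model and IML. Section 4 describes IA and states the main results, Theorems 4.1 and 4.2. Section 5 evaluates them on the architectures simulated in [1], and Section 6 concludes. The proofs are in the Appendices.

## 2. Notation and graph preliminaries

The set of sensors is $\mathcal V$, with $|\mathcal V|=N$. A vector $x$ has mean $\bar x$ and Euclidean norm $\|x\|$, and products of vectors are componentwise. For a matrix $P$ we write $P(i,A)=\sum_{k\in A}P(i,k)$.

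All limits are along sequences with $N\to\infty$ and $R\to\infty$, and *w.h.p.* means with probability tending to one. The constants $c,C>0$ depend only on the fixed parameters $p,\zeta,d,a$ introduced below. Inequalities are asserted for $N$ and $R$ large enough.

We use the weights of [1] on two families of graphs.

- The *complete graph* has $P(i,k)=1/N$.
- The *torus* of dimension $d\in\{1,2,3\}$ has $\mathcal V=(\mathbb Z/n\mathbb Z)^d$, $N=n^d$, and $P(i,k)=1/(2d+1)$ for $|i-k|\le1$. Here $|i-k|$ is the graph distance. The case $d=1$ is the ring.

On the torus, $P$ has eigenvalues $\lambda_q=(1+2\sum_{e=1}^d\cos q_e)/(2d+1)$, indexed by $q\in\frac{2\pi}n\mathbb Z^d\cap(-\pi,\pi]^d$. They satisfy $1-|\lambda_q|\ge c|q|^2$, with $|q|$ the Euclidean norm. The Gaussian estimates for the lazy walk on $\mathbb Z^d$ [9], summed over periods, give

$$P^u(i,k)\le C\min\{1+|i-k|+\sqrt u,\ n\}^{-d},\tag{2.1}$$

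$$P^u(i,\{k:|i-k|>x\})\le Ce^{-cx^2/u},\tag{2.2}$$

$$P^u(i,k)\ge cu^{-d/2}e^{-C|i-k|^2/u}\quad\text{if }u\ge\max\{1,|i-k|\}.\tag{2.3}$$

## 3. The estimation and classification problem

### 3.1. The model

Sensor $i$ observes $y_i=\theta^\star+\omega_i^\star\eta_i$. The $\eta_i$ are standard Gaussian, and $\omega_i^\star$ equals $\beta$ with a fixed probability $p\in(0,1)$ and $\alpha$ otherwise. All these variables are independent. We denote by $F=\{i:\omega_i^\star=\beta\}$ the set of *faulty* sensors and by $G$ the set of *reliable* ones.

### 3.2. The centralized iteration

Maximizing the joint likelihood over one argument at a time gives [1]

$$\widehat\theta(\omega)=\frac{\sum_iy_i\omega_i^{-2}}{\sum_i\omega_i^{-2}},\qquad
\widehat\omega(\theta)_i=\begin{cases}\alpha&|y_i-\theta|<\delta\\ \beta&\text{otherwise,}\end{cases}\qquad
\delta^2=\frac{2\ln\big(\frac{1-p}pR\big)}{\alpha^{-2}-\beta^{-2}}.$$

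Note that $\beta/\delta\sim R/\sqrt{2\ln R}$. IML starts from $\widehat\omega^{(0)}=\alpha\mathbf 1$ and iterates

$$\widehat\theta^{(t+1)}=\widehat\theta(\widehat\omega^{(t)}),\qquad\widehat\omega^{(t+1)}=\widehat\omega(\widehat\theta^{(t+1)}).$$

Our benchmark is the *oracle estimator* $\widehat\theta(\omega^\star)$, whose error has order $\alpha/\sqrt N$.

## 4. Thresholds for input driven consensus

### 4.1. The algorithm

Fix $\zeta\in(0,1)$ and let $\gamma_t=(t+1)^{-\zeta}$ for $t\ge0$. These are the gains simulated in [1], indexed from zero. IA starts from $\mu^{(0)}=\nu^{(0)}=0$ and $\widehat\omega^{(0)}=\alpha\mathbf 1$, and performs

$$\mu^{(t+1)}=(1-\gamma_t)P\mu^{(t)}+\gamma_t\,y\,(\widehat\omega^{(t)})^{-2},\qquad
\nu^{(t+1)}=(1-\gamma_t)P\nu^{(t)}+\gamma_t(\widehat\omega^{(t)})^{-2}.$$

Sensor $i$ then computes $\widehat\theta_i^{(t+1)}=\mu_i^{(t+1)}/\nu_i^{(t+1)}$. It sets $\widehat\omega_i^{(t+1)}=\alpha$ if $|y_i-\widehat\theta_i^{(t+1)}|<\delta$, and $\widehat\omega_i^{(t+1)}=\beta$ otherwise.

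We say that an algorithm *collapses* if, from some time on, every reliable sensor is labelled faulty, and moreover

$$\liminf_{t\to\infty}\min_i|\widehat\theta_i^{(t)}-\theta^\star|\ge3\delta.$$

### 4.2. The complete graph

**Theorem 4.1.** *Let $\Lambda_0=N^{1/2}\delta/\beta$. The following holds both for IML and for IA on the complete graph.*

1. *If $\Lambda_0\to0$, the algorithm collapses w.h.p.*
2. *If $\Lambda_0\to\infty$, then $\alpha^{-1}\limsup_t\max_i|\widehat\theta_i^{(t)}-\theta^\star|\to0$ in probability.*

### 4.3. Rings and grids

**Theorem 4.2.** *Consider IA on the torus of dimension $d\in\{1,2,3\}$, and let*

$$\Lambda_d=N^{\frac32+\frac2{d\zeta}}\,\delta/\beta.$$

1. *If $\Lambda_d\to0$, the algorithm collapses w.h.p.*
2. *If $\Lambda_d\to\infty$ and $N\le R^a$ for a fixed $a<1/2$, then w.h.p. $\widehat\omega^{(t)}=\omega^\star$ for all large $t$, and $\widehat\theta_i^{(t)}\to\widehat\theta(\omega^\star)$ for every $i$.*

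The two theorems together give a separation.

**Corollary 4.3.** *Let $N=n^d=R^{b+o(1)}$, with $d\le3$ and $\frac{2d\zeta}{3d\zeta+4}<b<\frac12$. Then w.h.p., on the same data, IA on the torus converges to the oracle estimator, while IML and IA on the complete graph collapse.*

Some comments follow.

- The interval for $b$ is never empty, since its left end is below $6/13$.
- The exponent in $\Lambda_d$ has a simple informal reading. All sensors soon declare themselves faulty. Their estimates then disagree on the scale $\beta/\sqrt N$ until the time $T_*=n^{2/\zeta}$ at which the gain reaches the spectral gap. This gives $NT_*$ attempts, each of probability about $\delta\sqrt N/\beta$, to land near $\theta^\star$. On the complete graph there is essentially one attempt.
- The thresholds belong to these iterations with their initialization, and are not information-theoretic. The sample median has error of order $\alpha/\sqrt N$ for every $R$.
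- The torus matrices have negative eigenvalues, so the convergence theorem of [1] does not apply to them, and we do not use it. Convergence is part of the conclusion of Theorem 4.2(2).

## 5. Comparison of architectures

The table gives the threshold exponent $b$, where $N=R^{b+o(1)}$, for the gains used in [1].

| | $\zeta=0.5$ | $\zeta=0.7$ | $\zeta=0.9$ |
|---|---|---|---|
| IML, complete graph | $2$ | $2$ | $2$ |
| Grid ($d=2$) | $2/7$ | $14/41$ | $18/47$ |
| Ring ($d=1$) | $2/11$ | $14/61$ | $18/67$ |

On a torus the exponent tends to $0$ with $\zeta$, while on the complete graph it does not depend on $\zeta$. The improvement is paid for in time: near the threshold the search lasts of the order of $T_*$ iterations (see (B.3)).

These are asymptotic statements. The experiments in [1] have $R\approx33$ and show an advantage over IML even on the complete graph. We do not claim to reproduce them.

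## 6. Concluding remarks

We have found the order of the size at which IA begins to work on complete graphs and on tori of dimension at most three. Beyond their threshold, and up to $N=R^a$ with $a<1/2$, the tori recover every label where the centralized iteration collapses.

We have not proved that success persists for larger $N$. Several of our estimates use $a<1/2$, and for larger networks one expects some faulty sensors to trust themselves during the search and to compete with the reliable ones. That regime and the case of irregular graphs remain open.

## Appendix A. Proof of Theorem 4.1

### A.1. Preliminaries

The conventions of this subsection hold in both appendices. The algorithms commute with translations and dilations, so we take $\theta^\star=0$, $\alpha=1$, $\beta=R$. Put $\ell=\ln R$ and $\kappa=R^{-2}$, so that $\delta^2\sim2\ell$. We omit the parentheses around time superscripts.

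A sensor is *active* when its label is $\alpha$, and $A_t$ is the set of sensors active at time $t$. Let $w_i^t=1$ for $i\in A_t$ and $w_i^t=\kappa$ otherwise. For IA we have $\widehat\theta^1=y$, so $A_0=A_1=\mathcal V$.

With $c_{t,s}=\gamma_s\prod_{u=s+1}^{t-1}(1-\gamma_u)$, the recursions give

$$\mu^t=\sum_{s<t}c_{t,s}P^{t-1-s}(w^sy),\qquad \nu^t=\sum_{s<t}c_{t,s}P^{t-1-s}w^s.\tag{A.1}$$

We call $t-1-s$ the *lag* of a term. The $c_{t,s}$ sum to one over $s$, and

$$c_{t,0}\le\dots\le c_{t,t-1}=\gamma_{t-1},\qquad\sum_{s<r}c_{t,s}=\prod_{u=r}^{t-1}(1-\gamma_u)\le e^{-(t-r)\gamma_t}.\tag{A.2}$$

The monotonicity follows from $(s+1)^\zeta-1\le s^\zeta$.

On the complete graph put $\xi_t=\bar\mu^t/\bar\nu^t$, $g_t=\gamma_t/(1-\gamma_t)$ and $g=g_1\ge g_t$. For $t\ge1$,

$$y_i-\widehat\theta_i^{t+1}=\frac{y_i-\xi_t}{1+g_tw_i^t/\bar\nu^t}.\tag{A.3}$$

In particular $\widehat\theta_i^{t+1}-\xi_t\to0$ as $t\to\infty$.

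### A.2. A barrier

**Lemma A.1.** *Suppose that $\sum_{|y_i-b|<\delta}(y_i-b)\ge0$ and $\bar y\ge b+(1+g)\delta$. Then for all $t\ge2$ we have $\xi_t\ge b$ (for IML, $\widehat\theta^t\ge b$), and no sensor with $y_i\le b-\delta$ is active.*

*Proof.* Consider the following property $(I_t)$: the set $A_t$ contains no sensor with $y_i\le b-\delta$, and if it contains one with $y_i<b$, then it contains all those with $b\le y_l<b+\delta$. By the hypothesis, $(I_t)$ implies

$$N^{-1}\sum_iw_i^t(y_i-b)\ge\kappa(\bar y-b).\tag{A.4}$$

This inequality also holds when $A_t=\mathcal V$. For IML, $\widehat\theta^t\ge b$ implies $(I_t)$, and (A.4) then gives $\widehat\theta^{t+1}\ge b$. Since $\widehat\theta^1=\bar y$, the claim follows.

For IA, (A.3) gives $A_2=\{i:|y_i-\bar y|<(1+g)\delta\}$, so $(I_2)$ holds. Assume $(I_2),\dots,(I_t)$. By (A.1) and (A.4),

$$\xi_t-b\ge\kappa(\bar y-b)/\bar\nu^t\ge\delta g\kappa/\bar\nu^t.$$

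A sensor with $y_i\le b-\delta$ has $w_i^t=\kappa$, so it stays inactive by (A.3).

Now let $i\in A_{t+1}$ with $y_i<b$, and let $b\le y_l<b+\delta$. Then $w_l^t\ge w_i^t$ by $(I_t)$. Also, either $|y_l-\xi_t|<\delta$ or $|y_l-\xi_t|\le|y_i-\xi_t|$. In both cases $l\in A_{t+1}$, which proves $(I_{t+1})$. ∎

### A.3. Proof of the theorem

*Item 1.* Here $N\le R^2$, so w.h.p. $|y_k|<2\delta$ on $G$. Fix $J$ and consider the disjoint windows of radius $\delta$ centered at $b_j=(2j+1)\delta$, $1\le j\le J$.

Condition on which faulty sensors fall in each window. Their values are independent, with densities within a factor $1+O_J(\delta^2/R^2)$ of the uniform one. Their expected number is $O_J(N\delta/R)$. Replacing them by uniform variables therefore costs $O_J(N\delta^3/R^3)=o(1)$ in total variation.

After this replacement the $J$ sums in Lemma A.1 are independent and symmetric. So one of them is nonnegative with probability at least $1-2^{-J}-o(1)$. The mirror statement holds on the negative axis.

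Given $F$, the mean $\bar y$ is Gaussian, w.h.p. with standard deviation of order $R/\sqrt N\gg\delta$. Thus $|\bar y|\ge b_J+(1+g)\delta$ w.h.p. Lemma A.1 or its mirror image gives collapse, and $J$ is arbitrary.

*Item 2.* Now $\bar y/\delta\to0$ in probability. Let $C_1=2+2g/(1-p)$, and call a set $A$ *regular* if

$$\{i:|y_i|\le\delta/2\}\subseteq A\subseteq\{i:|y_i|\le C_1\delta\}.$$

The variable $y_i1_{\{|y_i|\le\delta/2\}}$ is centered with bounded variance, and $\mathbb E|y_i|1_{\{\delta/2<|y_i|\le C_1\delta\}}\to0$. Hence w.h.p., simultaneously for all regular $A$, the corresponding weights satisfy $\bar w\ge(1-p)/2$ and $|\overline{wy}|\le\varepsilon$, for a deterministic $\varepsilon\to0$.

If $A_2,\dots,A_{t-1}$ are regular, (A.1) gives $\bar\nu^t\ge(1-p)/2$ and $|\xi_t|<\delta/2$. Then $A_{t+1}$ is regular by (A.3). So all $A_t$ with $t\ge2$ are regular, and $\limsup_t|\xi_t|\le2\varepsilon/(1-p)$. The same induction applies to IML, with $\widehat\theta^t$ in place of $\xi_t$. ∎

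## Appendix B. Proof of Theorem 4.2

The proof has four stages.

1. All sensors become inactive after a polylogarithmic time, and the estimates then follow a Gaussian field.
2. Below the threshold, this field activates no reliable sensor.
3. Above the threshold, it activates one.
4. The activation spreads to all reliable sensors and to no faulty one.

Throughout, $N\le R^a$ with $a<1/2$. In item 1 this holds automatically with $a=6/13$.

### B.1. Preliminaries

Let $\epsilon=(1/2-a)/2$ and $G_0=\{k\in G:|y_k|\le\delta/8\}$. For $k\in G$ let $B_k=\{l\in G:|y_l-y_k|>\delta-1\}$.

**Lemma B.1.** *The following hold w.h.p.*

- (D1) $|y_k|\le3\delta/4$ *on $G$, and* $|G\setminus G_0|\le N/\ell$.
- (D2) $\sum_{k\in G}\sum_{l\in B_k}(1+|k-l|)^{-d}\le R^{-\epsilon}$.
- (D3) *Every sensor $i$ is within distance $C\ell$ of both $F$ and $G_0$. Moreover $P^u(i,F)\ge c$ and $P^u(i,G_0)\ge c$ for all $u\ge\ell^3$.*
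- (D4) $10\delta\le|y_j|\le R\ell$ *on $F$.*

*Proof.* For reliable sensors, the events $|y_k|>3\delta/4$, $|y_k|>\delta/8$ and $l\in B_k$ have probabilities at most $R^{-9/16+o(1)}$, $R^{-1/64+o(1)}$ and $R^{-1/2+o(1)}$. Markov's inequality gives (D1) and (D2). A union bound gives (D4) and the first part of (D3).

For $u=\lceil\ell^3\rceil$, (2.1) gives $\sum_kP^u(i,k)^2\le C(\ell^{-3/2}+N^{-1})$. Hoeffding's inequality and a union bound over $i$ give the second part of (D3) for this $u$. Larger $u$ follow by averaging. ∎

Let $\mathcal D$ be the event (D1)–(D3). It depends only on $F$ and on the reliable measurements. Whenever we condition on $F$, we assume that $F$ satisfies its part of (D3). Define

$$t_1=\lceil\ell\ln\ell\rceil,\qquad t_2=\lceil\ell^{10/\zeta+2/(1-\zeta)}\rceil,$$

$$K_t=\sum_{s<t}c_{t,s}P^{t-1-s},\qquad\Theta^t=K_t(y1_F),\qquad\sigma_t=\max\{\gamma_t^{d/4},N^{-1/2}\}.$$

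Then $\gamma_{t_2}\le\ell^{-10}$, and $\sum_{s<t_1}c_{t,s}\le R^{-20}$ for $t\ge t_2$. By (A.2), the eigenvalues $h_t(q)$ of $K_t$ satisfy

$$|h_t(q)|\le\sum_{s<t}c_{t,s}|\lambda_q|^{t-1-s}\le\min\Big\{1,\frac{\gamma_{t-1}}{1-|\lambda_q|}\Big\}\le\frac C{1+|q|^2/\gamma_t}.\tag{B.1}$$

**Lemma B.2.** *For $t\ge t_2$ and all $i,j$, we have $\|K_t(i,\cdot)\|\le C\sigma_t$. Under (D3), also $\|K_t(i,\cdot)1_{F\setminus\{j\}}\|\ge c\sigma_t$.*

*Proof.* The upper bound follows from Parseval's identity and (B.1), since $d\le3$. In particular, every entry of $K_t$ is $o(1)$.

By (A.2), the lags in $[\ell^3,1/\gamma_t]$ carry weight at least $1/2$. By (D3) and (2.2), $K_t(i,\cdot)$ therefore gives mass at least $c$ to the sensors of $F\setminus\{j\}$ within distance $C\gamma_t^{-1/2}$ of $i$. There are at most $C\sigma_t^{-2}$ such sensors, and Cauchy–Schwarz concludes. ∎

### B.2. Extinction of the initial labels

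**Lemma B.3.** *W.h.p. $A_t=\emptyset$ for $t_1\le t\le t_2$.*

*Proof.* Condition on $F$ and on the reliable measurements, and assume $\mathcal D$. Consider the modified algorithm in which faulty sensors are forced to be inactive for $t\ge2$. Their contribution to $\mu^t$ is

$$f^t=\Phi_t(y1_F),\qquad\Phi_t=\sum_{s<t}c_{t,s}\kappa_sP^{t-1-s},$$

where $\kappa_0=\kappa_1=1$ and $\kappa_s=\kappa$ for $s\ge2$. A reliable sensor $k$ is active at time $t$ if and only if, for both signs,

$$\pm f_k^t<\sum_{s<t}\sum_lc_{t,s}P^{t-1-s}(k,l)\,w_l^s\,\big(\delta\pm(y_k-y_l1_G(l))\big).$$

For $t\le t_2$ only sensors with $|k-l|\le t_2$ contribute. The last factor is then positive, by (D1) and (D2). Induction on $t$ gives a *monotonicity property*: if each $f_k^t$ is multiplied by its own positive factor, increasing the factors can only shrink the active sets up to time $t_2$.

*Step 1: the forcing has no effect.* Fix $j\in F$. Up to time $t_2$, the estimate $\widehat\theta_j^t$ depends only on the measurements within distance $t_2$ of $j$, and on the labels in the cone $\{(k,s):|k-j|\le t_2-s\}$. The cone has $M\le\ell^C$ points, and its labels depend only on the same measurements.

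Write the faulty values among these measurements as $R(\sqrt{1-\tau^2}X+\tau X')$. Here $\tau=R^{-1/2}$, and $X,X'$ are independent standard Gaussian vectors of dimension at most $M$. Let $\mathcal I(x)$ be the array of labels in the cone when the faulty values are replaced by $xR\sqrt{1-\tau^2}X$.

The actual $f_k^t$ is $1+\chi_k^t$ times its value for $x=1$. Each $\chi_k^t$ is $\tau/\sqrt{1-\tau^2}$ times a standard Cauchy variable, or is set to zero if $f_k^t$ vanishes identically. So $\chi=\max|\chi_k^t|$ satisfies $\mathbb E\min\{1,\chi\}\le CM\tau\ell$. If $\chi<1/2$, monotonicity places both the actual labels and $\mathcal I(1)$ between $\mathcal I(1+\chi)$ and $\mathcal I(1-\chi)$.

Condition on the direction of $(X,X')$, which fixes $\chi$. Then $\mathcal I(x)$ is a monotone function of $x\|(X,X')\|$ with at most $M$ jumps. The density of $\ln\|(X,X')\|$ is at most $C\sqrt M$. Hence the actual labels differ from $\mathcal I(1)$ with probability at most $\tau\ell^C$.

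The array $\mathcal I(1)$ does not depend on $X'$. With these labels, $y_j-\widehat\theta_j^t$ is affine in $X_j'$, with slope $\tau R(1-\Phi_t(j,j)/\nu_j^t)$. For $t\ge2$ this slope is at least $c\tau R$. Indeed, $\nu_j^t\ge\Phi_t(j,\mathcal V)$, the term of lag zero carries at most a fraction $\gamma_1<1$ of $\Phi_t(j,\mathcal V)$, and $P^u(j,j)\le1/3$ for $u\ge1$.

It follows that $|y_j-\widehat\theta_j^t|<\delta$ for some $2\le t\le t_2$ with probability at most $\ell^CR^{-1/2}$. Summing over $j$, the modified and true algorithms agree up to $t_2$ w.h.p.

*Step 2: the reliable sensors become inactive.* Let $t_1\le t\le t_2$ and $k\in G$, and choose $j\in F$ within distance $C\ell$ of $k$. By (2.3), $P^u(k,j)\ge R^{-o(1)}$ for $t_1-1\le u\le t_2$. Also

$$c_{t_1,0}\ge e^{-Ct_1^{1-\zeta}}=R^{-o(1)},\qquad c_{t,t-t_1}\ge\gamma_{t_2}c_{t_1,0}.$$

The terms $s=0$ and $s=t-t_1$ thus give $\Phi_t(k,j)\ge(c_{t,0}+\kappa)R^{-o(1)}$. So the Gaussian variable $f_k^t$ has standard deviation at least $(c_{t,0}+\kappa)R^{1-o(1)}$.

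If $A_s=\emptyset$ for $t_1\le s<t$, then $\nu_k^t\le\kappa+c_{t,0}/c_{t_1,0}$. In that case $k\in A_t$ requires $|f_k^t|\le3\delta\nu_k^t\le(c_{t,0}+\kappa)R^{o(1)}$. This has probability at most $R^{-1+o(1)}$, and we sum over $k$ and $t$. ∎

For $t>t_2$ define

$$\rho_{kl}^t=(R^2-1)\sum_{t_2<s<t}c_{t,s}P^{t-1-s}(k,l)1_{\{l\in A_s\}},\qquad\rho_k^t=\sum_l\rho_{kl}^t,\qquad m_k^t=\sum_l\rho_{kl}^ty_l.$$

On the events of Lemmas B.1 and B.3, (A.1) gives $R^2\nu_k^t=1+\rho_k^t+O(R^{-18})$ and $R^2\mu_k^t=(K_ty)_k+m_k^t+O(R^{-17}\ell)$. Since $|\widehat\theta_k^t|\le R\ell$, we can write

$$\widehat\theta_k^t=\frac{\widetilde\Theta_k^t+m_k^t}{1+\rho_k^t},\qquad|\widetilde\Theta_k^t-(K_ty)_k|\le R^{-10}.\tag{B.2}$$

### B.3. Below the threshold: proof of item 1

Recall that $T_*=n^{2/\zeta}$, so that $\Lambda_d=N^{3/2}T_*\delta/R$. If the first activation after $t_2$ occurs at sensor $k$ and time $t$, then $|y_k-(K_ty)_k|<2\delta$. Given $F$, this difference is Gaussian with standard deviation at least $cR/\sqrt N$, by Lemma B.2. Hence

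$$\mathbb P\big(A_s\ne\emptyset\text{ for some }t_2<s\le t\big)\le C\Lambda_d\,t/T_*+o(1).\tag{B.3}$$

With $M=\Lambda_d^{-1/2}\to\infty$, w.h.p. there is no activation in $(t_2,MT_*]$.

To treat later times, let $z$ solve $(I-P)z=y-\bar y\mathbf 1$ with $\bar z=0$. Summation by parts and (A.2) show that $K_t(I-P)$ has norm at most $2\gamma_{t-1}$ on $\ell^\infty$. Therefore

$$\|K_ty-\bar y\mathbf 1\|_\infty\le2M^{-\zeta}n^{-2}\|z\|_\infty\qquad(t>MT_*).$$

Given $F$, the vector $z$ is centered Gaussian. With $S=Rn^2/\sqrt N$,

$$\mathbb E(z_i-z_k)^2\le\frac{CR^2}N\sum_{q\ne0}\frac{|e^{\mathrm iq\cdot(i-k)}-1|^2}{|q|^4}\le CS^2\Big(\frac{|i-k|}n\Big)^{1/2}.$$

Here we used $|e^{\mathrm ix}-1|^2\le C|x|^{1/2}$ and the convergence of $\sum_{m\in\mathbb Z^d\setminus0}|m|^{-7/2}$.

Dudley's inequality [10] bounds $\mathbb E\max|z_i-z_k|$ by $C\int_0^\infty\sqrt{\ln\mathcal N(x)}\,dx$, where $\mathcal N(x)$ is the covering number in the $L^2$ metric of the process. Since $\mathcal N(x)\le\max\{1,(CS/x)^{4d}\}$, we get $\mathbb E\|z\|_\infty\le CS$. So $\sup_{t>MT_*}\|K_ty-\bar y\mathbf 1\|_\infty$ is $o(R/\sqrt N)$ in probability.

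Given $F$, the mean $\bar y$ is Gaussian with standard deviation of order $R/\sqrt N\gg\delta$. Thus w.h.p. all the $\widetilde\Theta_k^t$ with $t>\max\{t_2,MT_*\}$ have the same sign and modulus at least $10\delta$. Suppose that they are positive.

Let $t>\max\{t_2,MT_*\}$, and assume that every sensor active during $(t_2,t)$ has $y_l\ge10\delta$. Then (B.2) is a convex combination of numbers at least $10\delta$, so $\widehat\theta_k^t\ge10\delta$ for all $k$. Every sensor active at time $t$ therefore has $y_l>9\delta$. By (D1) and (D4), it is faulty and has $y_l\ge10\delta$. Induction on $t$ proves collapse. ∎

### B.4. Existence of a seed

From now on $\Lambda_d\to\infty$, so $N\ge R^c$. Choose an integer $T$ with

$$NT^{1+d\zeta/4}\delta/R\asymp\min\{\sqrt{\Lambda_d},\ell\}.\tag{B.4}$$

At $T=T_*$ the left side equals $\Lambda_d$, so $T=o(T_*)$. Since $N\le R^a$, we also have $T\ge R^{1/4}$ and $NT\le R^{1-c}$.

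Put $L=\gamma_T^{-1/2}$. Then $R^c\le L=o(n)$. For $t\in(T,2T]$ and given $F$, Lemma B.2 shows that $\Theta_k^t$ has standard deviation of order $RL^{-d/2}\gg\delta$.

**Lemma B.4.** *Fix $M$. W.h.p. the set $F$ has the following property. For all $s,t\in(T,2T]$ and $|i-k|\le ML$, the correlation $r$ of $\Theta_i^t$ and $\Theta_k^s$ given $F$ satisfies*

$$\sqrt{1-r^2}\ge c_M\Delta,\qquad\Delta=|i-k|/L+|t-s|/T.$$

*Proof.* Constants may depend on $M$. We may assume $\Delta>0$.

*Step 1: the eigenvalues.* From $h_{t+1}=(1-\gamma_t)\lambda_qh_t+\gamma_t$, the increments $D_t=h_{t+1}-h_t$ satisfy

$$D_t=(1-\gamma_t)\lambda_qD_{t-1}+(\gamma_t-\gamma_{t-1})(1-\lambda_qh_{t-1}).$$

Iterating gives

$$D_t=\sum_{t/2<s\le t}c_{t+1,s}\lambda_q^{t-s}\,\frac{\gamma_s-\gamma_{s-1}}{\gamma_s}\,(1-\lambda_qh_{s-1})+O(e^{-t\gamma_t/3}).\tag{B.5}$$

By (B.1), for $T<t\le2T$ and all $q$,

$$|h_t(q)|+T|D_t(q)|\le C/(1+L^2|q|^2).\tag{B.6}$$

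Next let $1\le L|q|\le4$ and $T/2\le t\le2T$. For bounded $u\gamma_t$ we have $c_{t,t-1-u}\sim\gamma_te^{-u\gamma_t}$, and (A.2) controls the larger lags. Hence, uniformly,

$$h_t(q)=\frac{\gamma_t}{\gamma_t+|q|^2/(2d+1)}+o(1).$$

Inserting this in (B.5), for $T<t\le 2T$, gives $D_t=-\frac\zeta t\big(h_t(1-h_t)+o(1)\big)$. Thus

$$\ln(h_{t+1}/h_t)=-\tfrac\zeta t\big(1-h_t+o(1)\big).$$

Let $\Sigma_1=\{1\le L|q|\le2\}$ and $\Sigma_2=\{3\le L|q|\le4\}$. Each of these shells contains of the order of $NL^{-d}$ frequencies. On both, $h_t\asymp1$, and the values on $\Sigma_1$ exceed those on $\Sigma_2$ by at least $c$. So the ratios $\psi_q=h_t(q)/h_s(q)$ satisfy

$$|\ln\psi_q-\ln\psi_{q'}|\ge c|t-s|/T\qquad(q\in\Sigma_1,\ q'\in\Sigma_2).\tag{B.7}$$

*Step 2: separation at low frequencies.* For $b\in\mathbb R$ let $v=K_s(k,\cdot)-bK_t(i,\cdot)$, and let $x$ be a shortest representative of $i-k$. The Fourier coefficients of $v$ have modulus $|h_se^{\mathrm iq\cdot x}-bh_t|$. On the shells this has order $|e^{\mathrm iq\cdot x}-b\psi_q|$, which we bound from below in three ways.

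- It is at least $|\sin(q\cdot x)|$. The mean of $\sin^2(q\cdot x)$ over $\Sigma_1$ is at least $c|x|^2/L^2$, by uniform convergence of Riemann sums, since $|x|\le ML$ and $L/n\to0$.
- It is at least $\big|1-|b|\psi_q\big|$. By (B.7), this is at least $c|t-s|/T$ throughout one of the two shells.
- It is at least $c|b-1|-C\Delta$, by (B.6).

Let $Q$ be the orthogonal projection on the frequencies $L|q|\le4$. The three bounds give

$$\|Qv\|\ge cL^{-d/2}(|b-1|+\Delta).\tag{B.8}$$

By (B.6), all Fourier coefficients of $v$ are at most $C(|b-1|+\Delta)/(1+L|q|)$ in modulus. So $\|v\|\le CL^{-1/2}(|b-1|+\Delta)$. It follows that $\|v\|\le CL^{(d-1)/2}\|Qv\|$ on the whole plane spanned by $K_s(k,\cdot)$ and $K_t(i,\cdot)$.

*Step 3: restriction to $F$.* Choose a basis $v_1,v_2$ of this plane such that $Qv_1,Qv_2$ are orthonormal. Since $\|Qv_e\|_\infty\le CL^{-d/2}$, each of the four sums

$$\sum_j(1_F(j)-p)\,v_e(j)\,(Qv_{e'})(j)$$

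has squared coefficients adding up to at most $C/L$. By Hoeffding's inequality, all four have modulus at most $p/4$, except with probability $8e^{-cL}$. This permits a union bound over $i,k,s,t$.

On the resulting event $\langle v1_F,Qv\rangle\ge\frac p2\|Qv\|^2$, so $\|v1_F\|\ge\frac p2\|Qv\|$. Finally,

$$\sqrt{1-r^2}=\min_b\|v1_F\|\,/\,\|K_s(k,\cdot)1_F\|,$$

and (B.8) and Lemma B.2 conclude. ∎

**Proposition B.5.** *W.h.p. there are $k\in G$ and $t\in(T,2T]$ with $|\Theta_k^t|\le\delta/8$.*

*Proof.* Condition on $F$ and let $Z$ count such pairs. The individual probabilities all have order $\delta L^{d/2}/R$, so $\mathbb EZ\to\infty$ by (B.4). Bound the bivariate Gaussian density by its value at the origin. For two distinct pairs, the joint probability is then at most $(1+o(1))(1-r^2)^{-1/2}$ times the product of the individual ones.

By (2.1),

$$0\le r\le CL^d(K_tK_s)(i,k)\le C(L/|i-k|)^d.$$

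Choose $M$ so that $r\le1/2$ whenever $|i-k|>ML$. Fix $(i,t)$ and sum $(1-r^2)^{-1/2}-1$ over $(k,s)\ne(i,t)$. The distant pairs contribute at most $C\sum r^2\le CL^dT$. By Lemma B.4, the others contribute at most $C\sum\Delta^{-1}\le CL^dT$.

Since $L^dT=o(NT)$, we obtain $\operatorname{Var}Z\le\mathbb EZ+o((\mathbb EZ)^2)$. Chebyshev's inequality finishes the proof. ∎

### B.5. Spreading of the seed

Put $T_1=2T+\lceil\ell^3(1+dn)\rceil$ and $\bar T=2T_1$. Since $Nn\le R^{2a}$, we have

$$N\bar T\le R^{1-c}.\tag{B.9}$$

Given an array $H=(H_k^t)$ with $t_2<t\le\bar T$, define the *growth process driven by $H$* by $A_{t_2}=\emptyset$ and

$$A_t=A_{t-1}\cup\{k\in G:|y_k-\vartheta_k^t|<\delta\},\qquad\vartheta_k^t=\frac{H_k^t+m_k^t}{1+\rho_k^t}.$$

Here $\rho$ and $m$ are computed from these sets as in Section B.2. In this process no faulty sensor enters and no sensor leaves. We call $k$ *saturated* at time $t$ if $\rho_k^t\ge R\ell$.

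**Lemma B.6.** *Assume $\mathcal D$ and $|H_k^t|\le2R\ell$. Up to time $\bar T$, the growth process has the following properties.*

- (a) *If $l\in A_s$, then $k$ is saturated at all times $t\ge s+\ell^3(1+|k-l|)$. A saturated sensor of $G_0$ is active.*
- (b) *For each $k$, at most $\ell^8+1$ times satisfy $R^{-2}\le\rho_k^t<R\ell$.*
- (c) *If $k\in A_{t-1}$, then $|y_k-\vartheta_k^t|<\delta$.*

*Proof.* (a) A saturated sensor has $|\vartheta_k^t|\le3\delta/4+2$, which gives the second claim.

For the first, let $u=\lceil\ell^2\rceil$, and suppose that $|k-l|\le C\ell$ and $t\ge s+u+1$. By (2.3) and $t\le R$,

$$\rho_k^t\ge(R^2-1)\,c_{t,t-1-u}\,P^u(k,l)\ge R^{2-\zeta-o(1)}\ge R\ell.$$

For general $k$, take a geodesic from $l$ to $k$. Using (D3), replace each interior vertex by a sensor of $G_0$ within distance $C\ell$, and iterate the estimate along this chain.

(b) By (2.2),

$$P^{t-1-s}(k,A_s)\ge R^{-10}\quad\Longrightarrow\quad|k-l|\le\ell\sqrt{t-s}\ \text{ for some }l\in A_s.\tag{B.10}$$

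If $\rho_k^t\ge R^{-2}$, the premise holds for some $s<t$. By (a), $k$ is then saturated from time $s+\ell^3+\ell^4\sqrt{t-s}\le t+\ell^8$ on.

(c) Let $\rho'=\rho_k^t/(R^2-1)$. Then $\rho'\ge\gamma_{t-1}\ge R^{-\zeta}$, because $k\in A_{t-1}$. Let $s_0$ be the first $s$ satisfying the premise of (B.10), and put

$$u=t-s_0,\qquad W=\sum_{s_0\le s<t}c_{t,s}.$$

By (2.1) and (D2), the sensors of $B_k$ contribute at most $R^{-10}+CR^{-\epsilon}W$ to $\rho'$.

We claim that $W\le C\ell^{10}\rho'$. If $u\le\ell^{10}$, this follows from $W\le u\gamma_{t-1}$. Otherwise, by (B.10) and (a), all sensors of $G_0$ within distance $\ell\sqrt u$ of $k$ are active at all times $s\ge s_0+u/3$. By (A.2), these times carry weight at least $W/2$. Those of lag at least $\ell^3$ have $P^{t-1-s}(k,A_s)\ge c$, by (D3) and (2.2). The remaining ones carry weight at most $2\ell^3\gamma_{t-1}$. So $W/2\le(C+2\ell^3)\rho'$, which proves the claim.

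Thus $B_k$ accounts for at most a fraction $R^{-\epsilon/2}$ of $\rho_k^t$. Consequently

$$|\vartheta_k^t-y_k|\le\frac{|H_k^t-y_k|}{1+\rho_k^t}+(\delta-1)+2\delta R^{-\epsilon/2}<\delta.\qquad∎$$

The growth process is discontinuous in $H$, but it is rarely sensitive to small changes.

**Lemma B.7.** *Fix $F$, an array $H$, numbers $0\le e_k^t\le\delta$ and a time $T'\le\bar T$. Consider the event that (D1) holds and that some $H'$ with $|H'-H|\le e$ drives a process that differs from that of $H$ by time $T'$. Its probability, with respect to the reliable measurements, is at most*

$$C\sum_{k\in G}\sum_{t_2<t\le T'}e_k^t\min\{1,\delta/|H_k^t|\}.$$

*Proof.* At a first discrepancy $(k,t)$ we have $k\notin A_{t-1}$ and

$$\big||y_k-\vartheta_k^t|-\delta\big|\le e_k^t/(1+\rho_k^t).$$

Hence $|\vartheta_k^t|\le3\delta$. Since $|m_k^t|\le\delta\rho_k^t$, this gives $|H_k^t|\le4\delta(1+\rho_k^t)$. So $y_k$ is within $e_k^t\min\{1,4\delta/|H_k^t|\}$ of one of the points $\vartheta_k^t\pm\delta$.

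As $k$ has not entered yet, $\vartheta_k^t$ equals its value in the process from which $k$ is barred. That value is independent of $y_k$, whose density is at most one. A union bound over $(k,t)$ concludes. ∎

A Gaussian variable of any mean and of standard deviation $s$ has density at most $1/s$. With Lemma B.2, this gives

$$\mathbb E\big[\min\{1,\delta/|\Theta_k^t|\}\,\big|\,F\big]\le\frac{C\ell^2}{R\sigma_t}\qquad(t>t_2).\tag{B.11}$$

The bound remains true when one faulty measurement is frozen at an arbitrary value.

By Gaussian tails and Lemma B.2, w.h.p. we also have, for all $k$ and $t_2<t\le\bar T$,

$$|\Theta_k^t|\le R\ell\sigma_t,\qquad|\widetilde\Theta_k^t-\Theta_k^t|\le\ell\sigma_t\le1.\tag{B.12}$$

**Proposition B.8.** *Let $\rho$ come from the growth process driven by $\Theta$. W.h.p. there are no $j\in F$ and $t\in(t_2,\bar T]$ with*

$$\Big|y_j-\frac{\Theta_j^t}{1+\rho_j^t}\Big|\le2\delta.\tag{B.13}$$

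*Proof.* We distinguish three cases according to the size of $\rho_j^t$.

*Case $\rho_j^t\ge R\ell$.* Then (B.13) gives $|y_j|\le2\delta+1$, contradicting (D4).

*Case $\rho_j^t<R^{-2}$.* Then (B.13) gives $|y_j-\Theta_j^t|\le3\delta$. This has probability at most $C\delta/R$, since $K_t(j,j)\le1/2$. The sum over $j$ and $t$ tends to zero by (B.9).

*Case $R^{-2}\le\rho_j^t<R\ell$.* Fix $j$ and a dyadic block $T'<t\le\min\{2T',\bar T\}$, with $T'=2^it_2$. By (B.12), inequality (B.13) forces $|y_j|\le U:=\lceil2R\ell\sigma_{T'}\rceil$.

Let $y_j$ vary in $[-U,U]$ with all other data fixed. Divide this range into unit intervals. Let $Z$ count the intervals on which the growth process, up to the end of the block, is not constant. Over one interval, $\Theta_k^t$ changes by at most $K_t(k,j)$. Lemma B.7, (B.11) and $\sum_kK_t(k,j)=1$ give

$$\mathbb E[Z1_{\mathcal D}\mid F]\le CU\sum_{t_2<t\le2T'}\frac{\ell^2}{R\sigma_t}\le CT'\ell^3.$$

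The rest of $[-U,U]$ consists of at most $Z+1$ intervals, on each of which the numbers $\rho_j^t$ are constant. Assume $\mathcal D$, and that the other faulty measurements satisfy (D4). Neither condition involves $y_j$.

On each of these intervals, Lemma B.6(b) leaves at most $\ell^8+1$ relevant times. For each such time, the expression inside the modulus in (B.13) is affine in $y_j$ with slope at least $1/2$. So it defines a set of length at most $8\delta$.

The bad values of $y_j$ thus have total length at most $C\ell^9(Z+1)$. The density of $y_j$ is at most $1/R$, so their probability is at most $CT'\ell^{12}/R$. The sum over blocks and over $j$ is at most $CN\bar T\ell^{12}/R$, which tends to zero. ∎

### B.6. Above the threshold: proof of item 2

Apply Lemma B.7 with $H=\Theta$ and $e_k^t=\ell\sigma_t$. By (B.11) and (B.12), the arrays $\Theta$ and $\widetilde\Theta$ drive the same growth process, except with probability $CN\bar T\ell^3/R+o(1)=o(1)$. We work on the intersection of all the high probability events above.

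*Up to time $\bar T$, the active sets of IA are those of this growth process.* Suppose this holds before time $t$. By (B.2), $\widehat\theta^t$ is the vector $\vartheta^t$ of the process driven by $\widetilde\Theta$. So the same reliable sensors enter, and none leaves, by Lemma B.6(c). An active faulty sensor would satisfy (B.13), by (D1) and (B.12), and Proposition B.8 excludes this. The induction is complete.

By Proposition B.5 and (D1), $A_{2T}\ne\emptyset$. Lemma B.6(a) then gives

$$G_0\subseteq A_t\subseteq G\qquad\text{for }T_1\le t\le\bar T.\tag{B.14}$$

*These inclusions persist.* Let $t>\bar T$ and suppose that they hold before $t$. By (A.2), the times $s<T_1$ and the lags below $\ell^3$ carry total weight $o(1)$. Hence (D3) gives $\rho_k^t\ge cR^2$ for every $k$. By (B.2), $|\widehat\theta_k^t|\le3\delta/4+1$. So the sensors of $G_0$ are active at time $t$ and the faulty ones are not.

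Finally, keep the data fixed and let $t\to\infty$. By (B.1), $K_t\to N^{-1}\mathbf 1\mathbf 1^T$. The share of $G\setminus G_0$ in $\rho_k^t$ is therefore eventually at most $C/\ell$, by (D1). Thus, for all $k$ and all large $t$,

$$|\widehat\theta_k^t|\le\delta/8+C\delta/\ell+1<\delta/4.$$

By (D1) and (D4), $A_t=G$ for all large $t$, that is, $\widehat\omega^t=\omega^\star$. The inputs in (A.1) are then constant, so $\mu_k^t$ and $\nu_k^t$ converge to their network averages. Hence $\widehat\theta_k^t\to\widehat\theta(\omega^\star)$ for every $k$. ∎
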